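# Dimension Reduction for Clustering in $\ell_p$ Spaces: Polylog($k$) Coordinates Preserve the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(k,z)$-Clustering in $\ell_p^d$, each of $n$ points pays the $z$-th power of its distance to the nearest of $k$ freely placed centers. For $p=2$, the dimension can be cut to $O_\varepsilon(\log k)$. For $p=1$, preserving the cost of every clustering takes $k^{\Omega(1)}$ dimensions. We show that this barrier does not apply to *solving* the problem.

For all fixed $1\le p<\infty$, $z\ge1$ and $\varepsilon>0$, we compute in randomized polynomial time a data-dependent map into $\ell_p^m$ with $m=(\varepsilon^{-1}\log k)^{O(\varepsilon^{-z})}$. Up to a factor $1+\varepsilon$, the map makes no partition cheaper and does not raise the optimum. Hence every near-optimal partition of the image is near-optimal for the input.

If the reduction may also change the points, weights and number of centers, and post-process the solution, then the dimension falls to $O_\varepsilon(\log k)$ for $p\le2$ and to $O_\varepsilon(\log^{2p+1}k)$ for $p>2$. The reduced instance has $\tilde O_\varepsilon(k)$ points. Both results use a substitute for Kirszbraun's extension theorem that holds for every finite $p$.

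## 1 Introduction

This paper asks how many dimensions are needed to solve $(k,z)$-Clustering in $\ell_p^d$, for constants $1\le p<\infty$ and $z\ge1$.

**$(k,z)$-Clustering in $\ell_p^d$.** We are given a set $X\subset\mathbb R^d$ of $n$ points with weights $w(x)>0$. Write $\|\cdot\|$ for the $\ell_p$ norm and $d(x,C)=\min_{c\in C}\|x-c\|$. The task is to minimize
$$\mathrm{cost}(X,C)=\sum_{x\in X}w(x)\,d(x,C)^z$$
over sets $C\subset\mathbb R^d$ of at most $k$ centers. The minimum is denoted $\mathrm{OPT}=\mathrm{OPT}_k(X)$. The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means.

**Dimension reduction.** For a map $f:X\to\mathbb R^m$ and a partition $\mathcal P$ of $X$ into at most $k$ parts, let
$$\mathrm{cost}_f(\mathcal P)=\sum_{P\in\mathcal P}\ \min_{c\in\mathbb R^m}\sum_{x\in P}w(x)\|f(x)-c\|^z .$$
We omit $f$ when it is the identity.

For $p=2$, a random projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserves the cost of every partition [MMR19]. Huang and Vishnoi [HV20] obtain their Euclidean coresets by passing to the same dimension. They reach $p<2$ through an embedding into squared Euclidean distances, and they leave $p>2$ open. They also record an unsuccessful attempt to find a low-dimensional map that serves all center sets at once.

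This raises the question of whether clustering in $\ell_p$ is itself a problem of about $\log k$ dimensions. If every solution must keep its cost, the answer is no for $p=1$ (Section 7). An algorithm, however, needs only the following.

**Definition 1.1 ($\varepsilon$-reduction).** A map $f:X\to\ell_p^m$ is an *$\varepsilon$-reduction* if

1. $\mathrm{cost}(\mathcal P)\le(1+\varepsilon)\,\mathrm{cost}_f(\mathcal P)$ for every partition $\mathcal P$ into at most $k$ parts, and
2. $\min_{\mathcal P}\mathrm{cost}_f(\mathcal P)\le(1+\varepsilon)\,\mathrm{OPT}$.

An $\alpha$-approximate partition of the image is then a $(1+\varepsilon)^2\alpha$-approximate partition of $X$. The map has to be computed without knowing a near-optimal solution.

### 1.1 Our contributions

Our main result is that polylogarithmically many dimensions suffice for every finite $p$.

**Theorem 1.2 (Informal, see Theorem 5.1).** For fixed $1\le p<\infty$, $z\ge1$ and $\varepsilon>0$, an $\varepsilon$-reduction into dimension $(\varepsilon^{-1}\log k)^{O(\varepsilon^{-z})}$ can be computed in randomized polynomial time.

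We know of no earlier reduction into $\ell_p^m$ with $m$ polylogarithmic in $k$, for any $p\ne2$. For $p=1$, the bound is exponentially smaller than what a two-sided guarantee allows.

| Reference | Norm | Guarantee | Dimension |
|---|---|---|---|
| [MMR19] | $p=2$ | all partition costs | $O(\varepsilon^{-2}\log(k/\varepsilon))$ |
| from [BC05] | $p=1$ | all partition costs | at least $k^{\Omega(1)}$ |
| [OAI26] | $1<p<\infty$ | pairwise distances | $n^{o(1)}$ |
| This paper | $1\le p<\infty$ | Definition 1.1 | $(\varepsilon^{-1}\log k)^{O(\varepsilon^{-z})}$ |
| This paper | $1\le p\le2$ | Theorem 1.3 | $O_\varepsilon(\log k)$ |
| This paper | $2<p<\infty$ | Theorem 1.3 | $O_\varepsilon(\log^{2p+1}k)$ |

*Table 1: Target dimensions and their guarantees.*

A more liberal kind of reduction removes $\varepsilon$ from the exponent of $\log k$. For $p\le2$ it attains the Euclidean dependence on $k$.

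**Theorem 1.3 (Informal, see Theorem 6.1).** For fixed $1\le p<\infty$, $z\ge 1$ and $\varepsilon>0$, $(k,z)$-Clustering in $\ell_p^d$ reduces in randomized polynomial time to weighted $(k',z)$-Clustering in $\ell_p^m$, losing a factor $1+\varepsilon$ in the approximation ratio. Both $k'$ and the number of points are $\tilde O_\varepsilon(k)$. The dimension is $O_\varepsilon(\log k)$ for $p\le2$ and $O_\varepsilon(\log^{2p+1}k)$ for $p>2$.

For example, an $\alpha$-approximation for weighted $k$-Median in $\ell_1^m$ that runs in time $2^{O(m)}\mathrm{poly}(n)$ gives a randomized polynomial-time $(1+\varepsilon)\alpha$-approximation in every dimension. For $p>2$, the theorem compresses an instance to $\tilde O_\varepsilon(k)$ numbers, independently of $d$. This serves the optimization purpose of the coresets sought in [HV20], although it is not a coreset in their sense.

### 1.2 Other related works

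Euclidean dimension reduction for clustering was developed in [CEMMP15, SW18, BBCGS19, MMR19]. For $z=p\in[1,2]$, Charikar and Waingarten [CW22] give sketches of size $\mathrm{poly}(k,\log(nd),1/\varepsilon)$ that estimate the optimal cost. Their sketches are not clustering instances.

Indyk [Ind06] gave a map of $\ell_1$ that contracts a distance very rarely but may expand it with constant probability. Such guarantees are used in nearest neighbor search [IN07]. Embeddings for a bounded range of distances, with applications to clustering, appear in [OR02] for Hamming space and in [BG16] for $p\le2$. For all pairwise distances, see the recent upper bound [OAI26] and, for $p>2$, the superlogarithmic lower bound [NR26].

## 2 Our notions of radius and one-sided embedding

Constants in $O(\cdot)$ depend on $p$ and $z$, and $\tilde O_\varepsilon$ also hides factors $(\log k)^{O_\varepsilon(1)}$. We assume $n>k\ge2$, and in the proofs we take $\varepsilon$ below a small constant.

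Algorithms use real arithmetic and can sample standard real distributions. Polynomial time means polynomial in $n$, $d$ and the logarithm of the aspect ratio, for fixed $p,z,\varepsilon$. A $(1+\varepsilon)$-approximate center of a single cluster is found by convex programming.

Outside Euclidean space, pairwise distances do not determine the cost of a cluster. We therefore work with tuples.

**Definition 2.1 (Radius).** For $\mathbf x=(x_1,\dots,x_j)$, with repetitions allowed,
$$\mathrm{rad}(\mathbf x)=\min_c\Big(\frac1j\sum_{i}\|x_i-c\|^p\Big)^{1/p}.$$

We write $\phi=\mathrm{rad}^p$ for tuples of real numbers, and $g\mathbf x$ for $(g(x_1),\dots,g(x_j))$. Three immediate facts are used throughout.

- $\mathrm{rad}^p$ is the sum of $\phi$ over the coordinates.
- Moving each entry by at most $t$ changes $\mathrm{rad}$ by at most $t$.
- $\mathrm{diam}(\mathbf x)/(2j)\le\mathrm{rad}(\mathbf x)\le\mathrm{diam}(\mathbf x)$, and $\mathrm{rad}(x,y)=\|x-y\|/2$.

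**Definition 2.2 (One-sided embedding).** Let $A\subseteq X$. A random map $g:\mathbb R^d\to\mathbb R^m$ is an *$(\eta,s,\delta)$-one-sided embedding* for $(X,A)$ if the following hold.

- **(N)** Each fixed tuple $\mathbf x$ of at most $s$ points of $X$ satisfies $\mathrm{rad}(\mathbf x)\le(1+\eta)\,\mathrm{rad}(g\mathbf x)$ with probability at least $1-\delta$.
- **(U)** Each fixed pair $x,y\in\mathbb R^d$ satisfies $\|g(x)-g(y)\|\le(1+\eta)\|x-y\|+\eta\,d(x,A)$ with probability at least $1-\eta$.

An ordered pair that violates the inequality in (U) is *stretched*. The amount of stretching is not bounded. We use only finitely many values of any random map, and its values at optimal centers occur only in the analysis.

## 3 Prior results on approximation, coresets and random partitions

**Theorem 3.1 ([GT08]).** One can compute in polynomial time a set $A\subseteq X$ of $k$ points with $\mathrm{cost}(X,A)=O(\mathrm{OPT})$.

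**Theorem 3.2 ([CSS21]).** Given a weighted set in a metric space of doubling dimension $D$, one can compute in polynomial time a weighted subset of size $\tilde O_\varepsilon(kD)$ that, with probability $0.99$, preserves the cost of every set of $k$ centers within $1\pm\varepsilon$.

The space $\ell_p^m$ has doubling dimension $O(m)$.

Given a finite set $A$, choose a uniformly random order of $A$ and a uniform $b\in[1/2,1]$. The *representative of $y$ at scale $L$* is the first $a\in A$ with $\|y-a\|\le bL$, or $y$ itself if there is none. Let $H_j=\sum_{i\le j}1/i$.

**Lemma 3.3 ([CKR04]).** If $d(x,A),d(y,A)\le L/2$, then $x$ and $y$ have different representatives at scale $L$ with probability at most $2H_{|A|}\|x-y\|/L$.

We also use random *tags*: independent uniform vectors $T(y)\in\{\pm m_0^{-1/p}\}^{m_0}$, one for each point $y$. They have norm $1$. By Hoeffding's inequality, the tags of two distinct points are at distance at least $1/2$, except with probability $e^{-m_0/8}$.

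## 4 Technical overview

**A failed attempt.** For $p=1$, one might apply Indyk's Cauchy projection directly. On $k$ very distant pairs of points, the optimum becomes a sum of $km$ heavy-tailed terms and grows by a factor of about $\log(km)/\log m$. The rare stretched pairs dominate the cost.

**Repairing stretched pairs.** We use a constant-factor solution $A$. A point that is stretched away from its center in $A$ is moved onto that center. A center of $A$ that is stretched away from the optimal solution is opened, and an optimal center is closed to pay for it. Only the probability of stretching then matters. This adapts the treatment of badly cut points by Cohen-Addad, Feldmann and Saulpic [CFS21].

**Pulling centers back.** The image must not offer better centers than the input. In [MMR19] this follows from a robust form of Kirszbraun's theorem, which is special to Euclidean space. We show that in $\ell_p$ it is enough that tuples of $\mathrm{poly}(1/\varepsilon)$ points are rarely contracted.

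**Building the embedding.** We first embed one ball. Each coordinate is spread over many magnitudes, so that all vectors become bounded and sparse, and then coordinates are sampled. The measure $t^{-p-1}dt$, truncation and Poisson sampling also appear in [OAI26], and sampling bounded coordinates appears in [Esk24]. Random partitions at widely separated scales then join the balls together.

**Logarithmic dimension.** We assign to each point the one scale at which its connection matters. Smaller scales are collapsed. Larger scales are cut off by auxiliary centers, which we later remove by swaps. The instance then splits into pieces with a bounded range of relevant distances.

## 5 Our algorithm and main theorem

**Theorem 5.1 (Polylogarithmic dimension).** Fix $1\le p<\infty$, $z\ge1$ and $\varepsilon\in(0,1/2)$. There is a randomized polynomial-time algorithm that, given a weighted set $X\subset\ell_p^d$ and $2\le k<|X|$, outputs with probability at least $0.9$ an $\varepsilon$-reduction $f:X\to\ell_p^m$ with
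$$m=(\varepsilon^{-1}\log k)^{O(\varepsilon^{-z})}.$$

> **Algorithm 1: Dimension reduction for $(k,z)$-Clustering**
>
> *First stage*
>
> 1. Compute $A$ by Theorem 3.1. Let $a(x)$ be a nearest point of $A$ to $x$, and let $r_x=\|x-a(x)\|$.
> 2. Set $\eta=\varepsilon^z$ and $\xi=\varepsilon^z/(4k)$. Take $s$ and $\beta$ from Lemma 5.5, and set $\delta=\beta^s/100$.
> 3. Sample an $(\eta,s,\delta)$-one-sided embedding $g$ for $(X,A)$.
>
> *Second stage*
>
> 4. If $\|g(x)-g(a(x))\|\le2r_x$, set $f(x)=g(x)$. Otherwise set $f(x)=g(a(x))$ and call $x$ *moved*.

### 5.1 Proof of the main Theorem 5.1

Each stage has its own guarantee.

**Theorem 5.2 (First stage).** Let $|A|=k$, $s\ge2$ and $0<\delta\le\eta<1/2$. There is an $(\eta,s,\delta)$-one-sided embedding for $(X,A)$ of dimension $(s\eta^{-1}\log k)^{O(1/\eta)}\log(1/\delta)$. It can be evaluated on $X$ in time polynomial in the input size and this dimension.

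**Theorem 5.3 (Second stage).** With probability at least $0.9$, the map $f$ of Algorithm 1 is an $O(\varepsilon)$-reduction.

*Proof of Theorem 5.1.* In Algorithm 1, $s=\varepsilon^{-O(1)}$ and $\log(1/\delta)=\varepsilon^{-O(1)}\log k$. Apply the two theorems with $\varepsilon$ divided by a constant. ∎

### 5.2 Analyzing the first stage of Algorithm 1

**Lemma 5.4 (Embedding a ball).** Let $\eta,\tau,\delta\in(0,1/2)$ and $s\ge2$. There is a random map $G$ from $\{v\in\mathbb R^d:\|v\|\le2\}$ to $\ell_p^m$, with
$$m=e^{O(1/\eta)}s^2\tau^{-2p}\log(s/\delta),$$
such that $G(0)=0$ and $\|G(v)\|\le4$ always. Each fixed tuple $\mathbf v$ of at most $s$ points satisfies, with probability at least $1-\delta$,
$$|\mathrm{rad}(G\mathbf v)-\mathrm{rad}(\mathbf v)|\le\eta\,\mathrm{rad}(\mathbf v)+\tau. \tag{1}$$

*Proof.* Let $\ell=4p/\eta$ and $\psi(u)=\int_0^u\mathbf 1[1\le|t|\le e^\ell]\,dt$. Give $(0,\infty)$ the measure $d\nu_0=dt/(\ell t^{p+1})$. We claim that for real $a\neq b$,
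$$(1-\eta/2)|a-b|^p\le\int|\psi(ta)-\psi(tb)|^p\,d\nu_0(t)\le|a-b|^p. \tag{2}$$

Let $u$ be uniform between $a$ and $b$, and let $h(t)=\Pr[1\le t|u|\le e^\ell]$. The integral equals $|a-b|^p\ell^{-1}\int h^p\,dt/t$. Since $h^p\le h$ and $\int h\,dt/t=\ell$, the upper bound holds.

For the lower bound, let $r=\max(|a|,|b|)$. For $1/r\le t\le e^\ell/r$ we have $1-h(t)=\Pr[|u|<1/t]\le2/(tr)$. Thus $h^p\ge1-2p/(tr)$ on this range, and $\int h^p\,dt/t\ge\ell-2p$. This proves (2).

Let $\nu$ be the product of counting measure on $[d]$ with $\nu_0$, and define $\Psi_v(j,t)=\psi(tv_j)$. With radii of images taken in $L_p(\nu)$,
$$(1-\eta/2)\,\mathrm{rad}(\mathbf v)^p\le\mathrm{rad}(\Psi\mathbf v)^p\le\mathrm{rad}(\mathbf v)^p. \tag{3}$$
The upper bound follows by mapping the center of $\mathbf v$. For the lower bound, (2) shows that the real-valued map $\psi(\cdot\,a)\mapsto a$ is $(1-\eta/2)^{-1/p}$-Lipschitz. By McShane's theorem, it extends to all of $L_p(\nu_0)$ with the same constant. Apply the extension to each of the $d$ components of a center of $\Psi\mathbf v$.

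We now sample. Each $\Psi_v$ is bounded by $e^\ell$. Its support has measure $\|v\|^p/(p\ell)\le2^p$ and lies in $\{t>1/2\}$, a set of measure $O(d)$. Take a Poisson process of intensity $\zeta\nu$ on this set. If exactly one point $\omega$ of the process lies in the support of $\Psi_v$, put $F(v)=\Psi_v(\omega)$. Otherwise put $F(v)=0$.

Let $U$ be the union of the supports for the tuple $\mathbf v$, so that $\nu(U)\le2^ps$. Distinguishing zero, one and several points in $U$ gives
$$\mathbb E\,\phi(F\mathbf v)=\zeta e^{-\zeta\nu(U)}\,\mathrm{rad}(\Psi\mathbf v)^p\pm(\zeta\nu(U))^2e^{p\ell}.$$
Take $\zeta$ to be a small constant times $\tau^p/(s^2e^{p\ell})$. Then $Z=\phi(F\mathbf v)/\zeta$ has mean $\mathrm{rad}(\Psi\mathbf v)^p\pm\tau^p/4$ and lies in $[0,e^{p\ell}/\zeta]$.

Let $G=(\zeta m)^{-1/p}(F_1,\dots,F_m)$, with independent copies of $F$. Then $\mathrm{rad}(G\mathbf v)^p$ is an average of $m$ copies of $Z$. By Bernstein's inequality, it is within $\frac\eta2\mathbb EZ+\tau^p/2$ of $\mathbb EZ$, except with probability
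$$2\exp\big(-\Omega(m\eta\tau^p\zeta e^{-p\ell})\big)\le\delta/(s+1).$$
With (3), this gives $\mathrm{rad}(G\mathbf v)^p=(1\pm\eta)\,\mathrm{rad}(\mathbf v)^p\pm\tau^p$, which implies (1).

Finally, reset $G(v)$ to $0$ whenever its norm exceeds $4$. By (1) for the pair $(v,0)$, this affects a given $v$ with probability at most $\delta/(s+1)$. ∎

*Proof of Theorem 5.2.* It suffices to obtain (N) and (U) with $O(\eta)$ and $O(\delta)$ in place of $\eta$ and $\delta$. Put
$$K=80s/\eta,\qquad\Gamma=KH_k/\eta,\qquad\Lambda=\Gamma^{2/\eta}.$$
Rescale so that distinct points of $X$ are more than $2\Lambda$ apart. Choose $u\in[0,1]$ uniformly and set $L_i=\Lambda^{i+u}$.

For $i\ge0$, let $x^{(i)}$ be the representative of $x$ at scale $L_i$ with respect to $A$, using the same order and the same $b$ at all scales. Take $G$ from Lemma 5.4 with $\tau=1/\Lambda$. Take tags of dimension $O(\log(1/\delta))$, and reset the tag of the first point of $A$ to $0$. Define $g$ by two blocks of coordinates:
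$$g(x)=\Bigg(\ \sum_{i\ge1}L_i\,G\Big(\frac{x^{(i-1)}-x^{(i)}}{L_i}\Big),\quad K\sum_{i\ge0}L_i\,T(x^{(i)})\Bigg).$$
For large $i$, $x^{(i)}$ is the first point of $A$, so both sums are finite. On $X$, the number of terms is logarithmic in the aspect ratio.

*Property (N).* Fix a nonconstant tuple $\mathbf x$ from $X$, and condition on the scales and representatives. Let $i$ be the largest index for which $\mathbf x^{(i)}$ is nonconstant. It exists because distinct points of $X$ have distinct representatives at scale $L_0$.

In the first block, terms of index above $i+1$ are constant on the tuple. Terms of index at most $i$ have total norm at most $8L_i$. Applying (1) to term $i+1$ gives, with probability at least $1-\delta$,
$$\mathrm{rad}(g\mathbf x)\ge(1-\eta)\,\mathrm{rad}(\mathbf x^{(i)})-9L_i\ge(1-\eta)\,\mathrm{rad}(\mathbf x)-10L_i .$$

Now take two entries with different representatives at scale $L_i$. With probability at least $1-\delta$, their second blocks are at distance at least $K(L_i/2-4L_i/\Lambda)\ge KL_i/4$. Then $\mathrm{rad}(g\mathbf x)\ge KL_i/(8s)=10L_i/\eta$. The two bounds give $(1-\eta)\,\mathrm{rad}(\mathbf x)\le(1+\eta)\,\mathrm{rad}(g\mathbf x)$.

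*Property (U).* Let $x\ne y$ and $D=\|x-y\|+d(x,A)$. With probability $1-\eta$, there is an integer $i$ with $L_{i-1}<D/\Gamma$ and $L_i>\Gamma D$. Given this, Lemma 3.3 shows that $x^{(j)}=y^{(j)}$ for all $j\ge\max(i,0)$, except with probability $4H_k/\Gamma\le\eta$.

If $i\le0$, then $g(x)=g(y)$. Otherwise, by (1), term $i$ of the first block contributes at most $(1+\eta)\|x-y\|+O(L_{i-1})$ to the distance, with probability at least $1-\delta$. All other terms cancel or contribute $O(KL_{i-1})=O(\eta D)$ in total. ∎

### 5.3 Analyzing the second stage of Algorithm 1

The main technical lemma replaces Kirszbraun's theorem. It is proved in Section 5.4.

**Lemma 5.5 (Pulling back a center).** For $\varepsilon\in(0,1/10)$ there is an integer $2\le s\le\varepsilon^{-O(1)}$ with the following property. Let $\xi\in(0,1)$ and $\beta=\xi(\varepsilon^2/3)^p/16$. Let $\mu$ be a probability measure on a finite set $Y\subset\ell_p^d$, and let $g:Y\to\ell_p^m$. Call a tuple *contracted* if $\mathrm{rad}(\mathbf y)>(1+\varepsilon)\,\mathrm{rad}(g\mathbf y)$.

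Suppose that for $j\in\{2,s\}$, the contracted $j$-tuples have $\mu^j$-measure at most $\beta^j$. Then for every $c'\in\mathbb R^m$ there is $c\in\mathbb R^d$ such that
$$\|y-c\|\le(1+7\varepsilon)\|g(y)-c'\|$$
for all $y$ outside a set of measure at most $\xi$.

If no tuple is contracted, a uniform $\mu$ and $\xi<1/|Y|$ give the inequality for every $y$.

*Proof of Theorem 5.3.* Let $V=\mathrm{cost}(X,A)=O(\mathrm{OPT})$. By construction,
$$\|f(x)-g(a(x))\|\le2r_x\quad\text{for all }x\in X. \tag{4}$$
A point $x$ is moved only if $(a(x),x)$ is stretched. We will use Markov's inequality five times, each time with failure probability $0.01$.

**No partition becomes cheaper.** Define the importance distribution
$$\mu(x)=\frac{w(x)r_x^z}{2V}+\frac{\mathbf 1[x\in A]}{2k}.$$
By (N) and Markov's inequality, both hypotheses of Lemma 5.5 hold for $Y=X$. By (U) and Markov's inequality, $\sum_{x\text{ moved}}w(x)r_x^z\le100\eta V$.

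Take any partition $\mathcal P$. For each part, pull back its optimal center $c'$ in the image to a center $c$. The exceptional set avoids $A$, because $\xi<1/(2k)$. If a point $x$ of the part is neither moved nor exceptional, then $\|x-c\|\le(1+7\varepsilon)\|f(x)-c'\|$. Otherwise, by (4),
$$\|x-c\|\le r_x+(1+7\varepsilon)\|g(a(x))-c'\|\le(1+7\varepsilon)\|f(x)-c'\|+5r_x .$$
Over all parts, points of the second kind satisfy $\sum w(x)r_x^z\le(100\eta+2k\xi)V=O(\varepsilon^z)V$. Minkowski's inequality gives
$$\mathrm{cost}(\mathcal P)^{1/z}\le(1+7\varepsilon)\,\mathrm{cost}_f(\mathcal P)^{1/z}+O(\varepsilon)V^{1/z}.$$
Since $V=O(\mathrm{cost}(\mathcal P))$, condition 1 of Definition 1.1 follows.

**The optimum does not rise.** Let $C^*$ be an optimal set of exactly $k$ centers. Let $c(x)$ be the center of $x$, and let $d_x=\|x-c(x)\|$.

Order the pairs in $A\times C^*$ by distance, breaking ties once and for all. This defines a nearest center $c(a)\in C^*$ for each $a\in A$, and a nearest center $a(c)\in A$ for each $c\in C^*$. Along a walk $a\to c(a)\to a(c(a))\to\cdots$, step lengths do not increase. The only cycles are pairs of mutually nearest centers, which we call *matched*.

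Let $A_0$ and $C_0$ be the sets of unmatched centers, so that $|A_0|=|C_0|=:N$. Starting in $C_0$, iterating $c\mapsto c(a(c))$ eventually leaves $C_0$. Split $C_0$ by the parity of the number of steps needed, and let $C_1$ be the larger class. Then $|C_1|\ge N/2$, and $c(a(c))\notin C_1$ for all $c\in C_1$.

Call $c\in C^*$ *broken* if $(a(c),c)$ is stretched. Call $a\in A$ *forced* if $(a,c(a))$ is stretched or $c(a)$ is broken. By Markov's inequality, the number $t$ of forced centers in $A_0$ is at most $200\eta N\le|C_1|$. *Discard* the $t$ centers $c\in C_1$ with the smallest values of $\sum_{x:\,c(x)=c}w(x)(r_x+d_x)^z$. Put
$$S=\{g(c):c\text{ neither broken nor discarded}\}\cup\{g(a):a\text{ forced}\}.$$
In a matched pair, $a$ is forced exactly when $c$ is broken. Hence $|S|\le(k-N)+t+(N-t)=k$.

We claim that $d(g(a),S)\le6\|a-c(a)\|$ for every $a\in A$. This is clear if $a$ is forced. Otherwise, $(a,c)$ is not stretched for $c=c(a)$, and $c$ is not broken. If $c$ is not discarded, we are done.

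If $c$ is discarded, pass to $a'=a(c)$, noting that $(a',c)$ is not stretched. Either $a'$ is forced, or $(a',c(a'))$ is not stretched and $c(a')$ is neither broken nor in $C_1$. We therefore reach $S$ in at most three steps, each of image length at most $2\|a-c(a)\|$. This proves the claim. With (4), it gives
$$d(f(x),S)\le8(r_x+d_x)\quad\text{for all }x\in X. \tag{5}$$

Call $x$ *unlucky* if $x$ is moved, $(x,c(x))$ is stretched, $c(x)$ is broken, or $c(x)$ is discarded. The first three events have total probability at most $3\eta$. By Markov's inequality and the choice of the discarded centers,
$$\sum_{x\text{ unlucky}}w(x)(r_x+d_x)^z=O(\eta)\,\mathrm{OPT}.$$
Every other point has $d(f(x),S)\le d_x+\eta(r_x+d_x)$. Using (5) for the unlucky points, the cost of $S$ is at most $(1+O(\eta))\,\mathrm{OPT}$. ∎

### 5.4 Proof of the main technical Lemma 5.5

We first show that a small sample sees almost all of the radius.

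**Lemma 5.6.** There is $2\le s\le\varepsilon^{-O(1)}$ such that independent samples $y_1,\dots,y_s$ from any finitely supported distribution on $\ell_p^d$ satisfy
$$\min_c\mathbb E\|y_1-c\|^p\le(1+\varepsilon)\,\mathbb E\,\mathrm{rad}(y_1,\dots,y_s)^p .$$

*Proof.* Both sides are sums over coordinates, so let $d=1$. Unless the minimum is zero, normalize so that it is attained at $0$ and equals $1$.

Let $b_i=\mathrm{sgn}(y_i)|y_i|^{p-1}$. Optimality of $0$ gives $\mathbb Eb_i=0$, where for $p=1$ we choose $\mathrm{sgn}(0)\in[-1,1]$ to make this true. Convexity gives $|y_i-c|^p\ge|y_i|^p-pb_ic$.

Let $\bar b$ be the average of the $b_i$, and let $\hat c$ be an optimal center of the sample. Then
$$\mathbb E\,\mathrm{rad}^p\ge1-p\,\mathbb E|\bar b\,\hat c|,\qquad|\hat c|\le2\Big(\frac1s\sum_i|y_i|^p\Big)^{1/p}.$$
For $p>1$, put $q=p/(p-1)$, so that $\mathbb E|b_i|^q=1$. The Hölder and Marcinkiewicz–Zygmund inequalities give
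$$\mathbb E|\bar b\,\hat c|\le2(\mathbb E|\bar b|^q)^{1/q}=O(s^{-\min(1/2,1/p)}).$$
For $p=1$, independence and $|b_i|\le1$ give $\mathbb E|\bar b\,\hat c|\le2\,\mathbb E|\bar b\,y_1|\le2(s^{-1}+s^{-1/2})$. ∎

*Proof of Lemma 5.5.* Take $s$ from Lemma 5.6 and write $D_y=\|g(y)-c'\|$. Let $D$ be the least value for which $B=\{y:D_y\le D\}$ has measure at least $\xi/2$.

By averaging, there is $y_0\in B$ for which $E_1=\{y:(y_0,y)\text{ is contracted}\}$ has measure at most $2\beta^2/\xi\le\xi/8$. For $y\notin E_1$,
$$\|y-y_0\|\le(1+\varepsilon)(D_y+D). \tag{6}$$
If $D=0$, take $c=y_0$. Otherwise let $S=\{y\notin E_1:D_y\le D/\varepsilon\}$. By (6), $S$ has diameter at most $3D/\varepsilon$.

For $\kappa\in[0,1]^S$ and $c$ in the coordinate bounding box of $S$, define
$$\Phi(c,\kappa)=\sum_{y\in S}\mu(y)\kappa(y)\big(\|y-c\|^p-(1+\varepsilon)^{p+1}D_y^p\big).$$
Fix $\kappa$ with mass $\bar\kappa=\sum_y\mu(y)\kappa(y)>0$, and draw an $s$-tuple from $\kappa\mu/\bar\kappa$. It is contracted with probability at most $\min\{1,(\beta/\bar\kappa)^s\}\le\beta/\bar\kappa$. If it is not contracted, its $\mathrm{rad}^p$ is at most $(1+\varepsilon)^p\frac1s\sum_iD_{y_i}^p$. Lemma 5.6 therefore gives
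$$\min_c\Phi(c,\kappa)\le2\beta(3D/\varepsilon)^p,$$
and this is trivial when $\bar\kappa=0$.

The function $\Phi$ is convex in $c$ and linear in $\kappa$. By the minimax theorem, a single $c$ satisfies the bound for all $\kappa$. That is,
$$\sum_{y\in S}\mu(y)\big(\|y-c\|^p-(1+\varepsilon)^{p+1}D_y^p\big)_+\le2\beta(3D/\varepsilon)^p=\frac\xi8(\varepsilon D)^p .$$
So outside a set $E_2$ of measure at most $\xi/8$, every $y\in S$ satisfies
$$\|y-c\|\le(1+\varepsilon)^2D_y+\varepsilon D. \tag{7}$$
Some point of $B$ avoids $E_1\cup E_2$. Applying (6) and (7) to it gives $\|y_0-c\|\le4D$.

The exceptional set is $E_1\cup E_2\cup\{y:D_y<D\}$, of measure less than $\xi$. For any other $y\in S$, (7) proves the claim. For any other $y\notin S$ we have $D<\varepsilon D_y$, and (6) gives
$$\|y-c\|\le(1+\varepsilon)(D_y+D)+4D\le(1+7\varepsilon)D_y. \qquad ∎$$

## 6 Reduction to logarithmic dimension

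**Theorem 6.1.** Fix $1\le p<\infty$, $z\ge1$ and $\varepsilon\in(0,1/2)$. Given a weighted set $X\subset\ell_p^d$ and $2\le k<|X|$, a randomized polynomial-time algorithm outputs a weighted set $\tilde X\subset\ell_p^m$, an integer $k'\ge k$ and an offset $\Delta\ge0$. Both $|\tilde X|$ and $k'$ are $\tilde O_\varepsilon(k)$, and
$$m=O_\varepsilon(\log k)\ \text{ if }p\le2,\qquad m=O_\varepsilon(\log^{2p+1}k)\ \text{ if }p>2 .$$
With probability at least $0.8$, the following hold.

1. $\mathrm{OPT}_{k'}(\tilde X)+\Delta\le(1+\varepsilon)\,\mathrm{OPT}_k(X)$.
2. Every set $C'$ of at most $k'$ centers can be converted in polynomial time into a set $C$ of at most $k$ centers with $\mathrm{cost}(X,C)\le(1+\varepsilon)(\mathrm{cost}(\tilde X,C')+\Delta)$.

We first apply Theorem 5.1, and then Theorem 3.2 to the image. This changes the optimum by a factor $1\pm O(\varepsilon)$. A center set for the coreset induces a partition of the original input whose cost is larger by at most a factor $1+O(\varepsilon)$. We may therefore assume $n=\tilde O_\varepsilon(k)$. As before, it suffices to obtain error $O(\varepsilon)$.

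### 6.1 A scale for every point

The construction combines reverse greedy deletion [CKY06] with radii in the spirit of [MP03].

Let $A_1$ be given by Theorem 3.1, and let $V$ be its cost. Obtain $A_{i+1}$ from $A_i$ by deleting the center whose deletion costs least. The empty set has infinite cost. Let $J$ be the largest index with $\mathrm{cost}(X,A_J)\le2V$, and put $\lambda=V/J$.

The first $J$ deletions cost more than $V$ in total, so one of them costs more than $\lambda$. Let $A$ be the set just before that deletion. Then $|A|\ge k+1-J$ and $\mathrm{cost}(X,A)\le2V$, and deleting any center of $A$ costs more than $\lambda$.

For $a\in A$, let $X_a$ be its cluster, with weight $W_a$ and cost $v_a$. Define
$$\bar r_a=\Big(\frac{v_a}{W_a}\Big)^{1/z},\qquad t_a=\Big(\frac{\lambda+v_a}{W_a}\Big)^{1/z},\qquad\rho(y)=\min_{a\in A}\big(\|y-a\|+t_a\big).$$
The *scale* $\rho$ is positive and $1$-Lipschitz.

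Call $a$ *light* if $\bar r_a\le t_a/100$, and *tight* if $\bar r_a\le\varepsilon^2t_a$. Deleting $a$ costs at most $W_a(\bar r_a+d(a,A\setminus\{a\}))^z-v_a$. Hence
$$d(a,A\setminus\{a\})\ge0.99\,t_a\quad\text{for every light }a. \tag{8}$$

The *core* of a tight center is $K_a=\{x\in X:\|x-a\|\le t_a/10\}$. It lies in $X_a$ by (8), and it has weight at least $W_a/2$ by Markov's inequality. Let $X'$ be obtained from $X$ by replacing each core $K_a$ with the point $a$, of weight $w(K_a)$.

Compute a $(1+\varepsilon)$-approximate center $o_a$ of $K_a$, with cost $\Delta_a\le v_a$. Put $\Delta=\sum_{a\text{ tight}}\Delta_a$.

**Lemma 6.2 (Collapsing small scales).**

(a) From any $k$ centers $C$, one can compute $k$ centers whose cost on $X$ is at most $(1+O(\varepsilon))\,\mathrm{cost}(X',C)+\Delta$.

(b) There is a set $C^\circ$ of at most $k$ centers with
$$\mathrm{cost}(X',C^\circ)+\Delta\le(1+O(\varepsilon))\,\mathrm{OPT},\qquad\sum_{x\in X'\setminus C^\circ}w(x)\rho(x)^z=O(\varepsilon^{-2z})V .$$

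*Proof.* Say that $C$ *occupies* a tight center $a$ if $d(a,C)\le\varepsilon t_a$. By (8), one center cannot occupy two of them. We use two observations.

First, all points of $X'$ other than $a$ are farther than $t_a/10$ from $a$. So moving a center inside the ball of radius $\varepsilon t_a$ about $a$ changes its distances to them by a factor $1\pm O(\varepsilon)$.

Second, $(v_a/w(K_a))^{1/z}\le2\varepsilon^2t_a$. By Minkowski's inequality, $\|o_a-a\|\le4\varepsilon^2t_a$. Likewise, if $C$ does not occupy $a$, then
$$\mathrm{cost}(K_a,C)=(1\pm O(\varepsilon))\,w(K_a)\,d(a,C)^z,\qquad\Delta_a=O(\varepsilon)\,\mathrm{cost}(K_a,C). \tag{9}$$

For (a), move the nearest center of each occupied $a$ to $o_a$. That core then costs at most $\Delta_a$. The two observations handle all other points.

For (b), start from an optimal $C^*$ and move the nearest center of each occupied $a$ onto $a$. This defines $C^\circ$. In the first inequality, the two observations account for everything except the terms $\Delta_a$ of occupied centers.

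To bound those terms, consider the balls of radius $t_a/3$ about the light centers, which are disjoint by (8). A center that is not light has $v_a=\Omega(\lambda)$, so there are $O(J)$ of them. If the ball of a light center $a$ misses $C^*$, then
$$\mathrm{cost}(X_a,C^*)\ge W_a(t_a/3-\bar r_a)^z\ge4^{-z}\lambda,$$
so this also happens $O(J)$ times. Thus at least $k-O(J)$ balls meet $C^*$, and only $O(J)$ balls contain two or more of its centers.

A tight center has $\Delta_a\le v_a=O(\varepsilon^2)\lambda$. Those whose ball contains several centers therefore contribute $O(\varepsilon^2)V$ in total. For every other occupied $a$, one center of $C^*$ serves all of $K_a$, so $\Delta_a\le(1+\varepsilon)\,\mathrm{cost}(K_a,C^*)$. This proves the first inequality.

For the second inequality, there are three kinds of points.

- A cluster that is not tight contributes $O(W_at_a^z)=O(\varepsilon^{-2z})v_a$.
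- A point of a tight cluster outside its core has $\rho(x)\le11\|x-a\|$.
- An unoccupied tight center has $\rho(a)\le t_a\le d(a,C^*)/\varepsilon$, and (9) applies.

Summing gives the bound. ∎

For a constant $R$, define a truncated objective by
$$\pi(y)=\min_{a\in A}\big(\|y-a\|+Rt_a\big),\qquad\widehat{\mathrm{cost}}(C)=\sum_{x\in X'}w(x)\min\{d(x,C),\pi(x)\}^z .$$

**Lemma 6.3 (Cutting off large scales).** There is $R=R(z)\ge2$ such that, from any set $C$ of at most $k$ centers with $\widehat{\mathrm{cost}}(C)\le2V$, one can compute in polynomial time $k$ centers whose true cost on $X'$ is at most $\widehat{\mathrm{cost}}(C)$.

*Proof.* Pad $C$ to $k$ centers. If $d(a,C)\le Rt_a$ for all $a\in A$, then $d(\cdot,C)\le\pi$ and we are done. Otherwise choose $a$ maximizing $d(a,C)-Rt_a$. For every $b\in A$,
$$\|a-b\|+Rt_b\ge d(a,C)-d(b,C)+Rt_b\ge Rt_a .$$
So the $1$-Lipschitz function $\min\{d(\cdot,C),\pi\}$ equals $Rt_a$ at $a$. By Minkowski's inequality, the cluster of $a$ in $X'$ pays at least $W_a((R-1)t_a)^z$. After we open $a$, it pays at most $W_at_a^z$. The gain is at least $((R-1)^z-1)\lambda$.

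Among the $k+1$ open centers, mark the nearest one to each point of $A_J$. Since $|A_J|=k+1-J$, at least $J$ centers are unmarked. Closing an unmarked center affects only its own clients, and raises the truncated distance of a client $x$ by at most $2d(x,A_J)$.

Since $\mathrm{cost}(X',A_J)=O(V)$, the closing costs of the unmarked centers sum to $O(V)$. One of them can therefore be closed at cost $O(\lambda)$, with a constant independent of $R$. For large $R$, the swap gains at least $\lambda$. The process stops after at most $2J$ swaps. ∎

### 6.2 Embedding one scale

For $p<2$ we apply a periodic function to a stable projection, as Bartal and Gottlieb [BG16] do for pairs. We need the guarantee for tuples.

**Lemma 6.4.** Let $\gamma,\delta\in(0,1/2)$ and $s\ge2$. For $p\le2$, there is a random map $g:\ell_p^d\to\ell_p^m$ with $m=O_{\gamma,s}(\log(1/\delta))$ for which each of the following holds with probability at least $1-\delta$.

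- **(N′)** For a fixed tuple $\mathbf y$ of at most $s$ points, $\mathrm{diam}(g\mathbf y)\le1$ implies $\mathrm{rad}(\mathbf y)\le(1+\gamma)\,\mathrm{rad}(g\mathbf y)$.
- **(U′)** For a fixed pair with $\|x-y\|\le1$, we have $\|g(x)-g(y)\|\le\|x-y\|+\gamma$.

For $p>2$, the same holds on any given ball of radius $Q\ge1$, with $m=O_{\gamma,s}(Q^{2p}\log(1/\delta))$.

*Proof.* Let $\tau=\gamma^2/(16s)$. It suffices to find a map $g_0$ satisfying (U′) with error $\tau$, and (N′) with the conclusion $\mathrm{rad}(\mathbf y)\le\mathrm{rad}(g_0\mathbf y)+\tau$. Indeed, take $g=(g_0,\frac\gamma4T)$. The tags add at most $\gamma/2$ to a distance. Except with probability $O(\delta)$, they give a nonconstant tuple radius at least $\gamma/(16s)=\tau/\gamma$.

For $p>2$, center the ball at the origin and take $g_0(y)=Q\,G(y/Q)$, using Lemma 5.4 with errors $\tau/8$ and $\tau/(8Q)$. For $p=2$, take a Johnson–Lindenstrauss map, since $\mathrm{rad}^2$ is half the average squared pairwise distance.

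Now let $p<2$. Let $S\in\mathbb R^d$ have independent symmetric $p$-stable entries with Lévy measure $\frac12|t|^{-1-p}dt$. Let $U$ be uniform in $[0,2]$, and let $\mathrm{saw}(t)=\mathrm{dist}(t,2\mathbb Z)$. For small $\sigma>0$, put
$$F(y)=\mathrm{saw}(\sigma\langle S,y\rangle+U),\qquad B=\sigma^p\ln(1/\sigma).$$
We claim that as $\sigma\to0$, uniformly in $d$ and over tuples of diameter at most $6$,
$$\big(\mathbb E\,\phi(F\mathbf y)/B\big)^{1/p}=\mathrm{rad}(\mathbf y)+o(1). \tag{10}$$
In the proof of (10), constants may depend on $s$, and $|\cdot|$ is the maximum norm on tuples of reals.

The shift $U$ lets us assume $y_1=0$. Let $v_j$ be the tuple of $j$-th coordinates, so that $M_0=\sum_j|v_j|^p=O(1)$. The vector $W=\sum_jS_jv_j$ is the symmetric sum of the jumps of a Poisson process. Its intensity $\Pi$ is the sum over $j$ of the images of $\frac12|t|^{-1-p}dt$ under $t\mapsto tv_j$. In particular, $\Pi(|v|>t)=M_0t^{-p}/p$.

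Let $W^*$ be the largest jump of size above $1$, or $0$ if there is none. The jumps of size at most $1$ have total variance $O(1)$. The number of larger jumps is Poisson with mean $O(1)$, and the smaller of any two of them has $p$-th moment $2$. Hence $\mathbb E|W-W^*|^p=O(1)$.

Let $\mathcal R(v)=(\mathbb E_U\,\phi(\mathrm{saw}(v+U)))^{1/p}$. This function is $1$-Lipschitz and at most $\min(1,|v|)$. Also $|\mathcal R(v)^p-\phi(v)|\le2|v|^{p+1}$, because $\mathrm{saw}$ acts isometrically on the entries unless $U$ is within $|v|$ of an integer.

By the Lipschitz property, replacing $W$ with $W^*$ changes $(\mathbb E\,\mathcal R(\sigma W)^p)^{1/p}$ by $O(\sigma)$. On $\{|v|>1\}$, the law of $W^*$ is $e^{-M_0|v|^{-p}/p}\,\Pi(dv)$. Therefore
$$\mathbb E\,\mathcal R(\sigma W^*)^p=\sigma^p\int_{1<|v|\le1/\sigma}\phi(v)\,\Pi(dv)+O(\sigma^p)=B\,\mathrm{rad}(\mathbf y)^p+O(\sigma^p).$$
The error has three sources, each $O(\sigma^p)$: dropping $|v|>1/\sigma$, dropping the exponential factor, and replacing $\mathcal R^p$ by $\phi$. This proves (10).

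Next we show that distant pairs stay distant. The function $h(t)=(\mathbb E_U|\mathrm{saw}(t+U)-\mathrm{saw}(U)|^p)^{1/p}$ is even and subadditive. Put $e(t)=(\mathbb E\,h(tS_1)^p)^{1/p}$, so that $\mathbb E|F(x)-F(y)|^p=e(\sigma\|x-y\|)^p$.

Let $S_1'$ be an independent copy of $S_1$. For $t'\ge t$, stability gives a $t''$ such that both $tS_1\pm t''S_1'$ are distributed as $t'S_1$. Their sum is $2tS_1$, so $e(2t)\le2e(t')$. By (10), whenever $\|x-y\|\ge3$,
$$e(\sigma\|x-y\|)\ge e(6\sigma)/2=(3-o(1))B^{1/p}.$$

Fix a small $\sigma=\sigma(\gamma,s)$, and let $g_0=(Bm)^{-1/p}(F_1,\dots,F_m)$ with independent copies of $F$. Since $0\le F\le1$, Hoeffding's inequality applies with $m=O_{\gamma,s}(\log(1/\delta))$. Except with probability $O(\delta)$, a tuple of diameter above $3$ has image diameter above $1$, and any other tuple keeps its radius up to $\tau/2$. Rescaling $\delta$ completes the proof. ∎

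### 6.3 Proof of Theorem 6.1

**Anchors.** View $\mathbb R^d$ inside $\mathbb R^{d+1}$. The *anchor* of $a\in A$ is the point $(a,Rt_a/\varepsilon)$. For $y\in\mathbb R^d$, let $\hat d(y)$ be the distance to the nearest anchor. Then
$$\pi(y)\le(1+\varepsilon)\,\hat d(y),\qquad\hat d(y)\le R\rho(y)/\varepsilon. \tag{11}$$

**Pieces.** Set
$$\theta=\varepsilon^{3z+1},\qquad M=(2R/\varepsilon^2)^{1/\theta},\qquad\gamma=(\varepsilon/M)^3,\qquad Q=2H_n/\theta.$$
Choose $u\in[0,1]$ uniformly. The *label* of $y\in\mathbb R^d$ is $i=\lfloor\log_M\rho(y)+u\rfloor$, and its *unit* is $L=M^{i+2}$. Thus
$$M\rho(y)\le L\le M^3\rho(y). \tag{12}$$
For $p>2$, the label also includes the representative of $y$ at scale $QL$ with respect to $X'$.

A *piece* consists of the points of $X'$ with one label, together with its own copy of each anchor that is nearest to one of them. Ties are broken arbitrarily, so there are at most $n$ anchor copies. For $p>2$, (11) and (12) place each piece in a ball of radius $(Q+1)L$.

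**The instance.** Divide each piece by its unit $L$ and embed it by Lemma 6.4. Use $s$ from Lemma 5.5 and $\delta=(2n)^{-s}/300$. This gives the stated dimension. Translate the images so that different pieces are more than $1$ apart. Their union is $\tilde X$.

With probability at least $0.99$, (N′) holds for all pairs and $s$-tuples within pieces, and (U′) holds for the at most $2n$ pairs used below. In particular, all images are distinct. Let $\delta_0$ be their least distance.

Give the image of $x\in X'$ weight $w(x)L^z$, and give each anchor copy weight $V/(\varepsilon\delta_0)^z$. Let $k'$ be $k$ plus the number of anchor copies. The offset $\Delta$ is that of Section 6.1.

**Property 1.** Open every anchor copy. Also open the image of each $c\in C^\circ$ in the piece with the label of $c$, if that piece exists. Points of $X'\cap C^\circ$ pay nothing.

Consider another point $x\in X'$. Let $c$ be its nearest center in $C^\circ$, and let $d_x=\|x-c\|$. Write the cost of its image as $w(x)e_x^z$. Applying (U′) to $x$ and its anchor, and using (12), gives
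$$e_x\le\hat d(x)+\varepsilon^3\rho(x)=O(\rho(x)/\varepsilon). \tag{13}$$
We claim that, except with probability $2\theta$ over the labels,
$$e_x\le(1+\varepsilon)d_x+\varepsilon^3\rho(x). \tag{14}$$

If $\hat d(x)\le(1+\varepsilon)d_x$, this follows from (13). Otherwise, (11) gives
$$d_x<R\rho(x)/\varepsilon\le L\qquad\text{and}\qquad\varepsilon d_x<\hat d(c)\le R\rho(c)/\varepsilon .$$
Since $\rho$ is $1$-Lipschitz, $\rho(x)$ and $\rho(c)$ are within a factor $2R/\varepsilon^2$ of each other. So they receive different indices $i$ with probability at most $\theta$. For $p>2$, Lemma 3.3 adds at most $\theta$ for different representatives. If the labels agree, (U′) for $(x,c)$ gives (14).

By (13), Lemma 6.2(b) and Markov's inequality, with probability at least $0.99$ the points that fail (14) cost $O(\theta\varepsilon^{-3z})V=O(\varepsilon)V$ in total. By Minkowski's inequality and Lemma 6.2(b), the others cost at most $\mathrm{cost}(X',C^\circ)+O(\varepsilon)V$. Adding $\Delta$ proves property 1.

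**Property 2.** If $\mathrm{cost}(\tilde X,C')>V$, return $A_1$. Otherwise each anchor copy has its own center within distance $\varepsilon\delta_0$. Move these centers onto the copies, which raises the cost by at most a factor $1+O(\varepsilon)$. At most $k$ other centers remain.

Let $D_x$ now be the distance from the image of $x\in X'$ to its center, so that $x$ pays $w(x)(LD_x)^z$. There are three cases.

- If $D_x>1/2$, then $\pi(x)\le R\rho(x)\le LD_x$ by (12).
- If $D_x\le1/2$ and the center is an anchor copy, the copy lies in the piece of $x$. Then (N′) and (11) give $\pi(x)\le(1+O(\varepsilon))LD_x$.
- For any other center, its clients with $D_x\le1/2$ lie in one piece and have image diameter at most $1$. By (N′), none of their pairs or $s$-tuples is contracted. Lemma 5.5 gives $c\in\mathbb R^d$ with $\|x-c\|\le(1+7\varepsilon)LD_x$ for all of them.

Compute an approximate center for each client set in the third case. This gives a set $C$ of at most $k$ centers with
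$$\widehat{\mathrm{cost}}(C)\le(1+O(\varepsilon))\,\mathrm{cost}(\tilde X,C')\le2V .$$
Lemma 6.3 followed by Lemma 6.2(a) yields the required solution. Including the preprocessing, the total failure probability is less than $0.2$. ∎

## 7 Dimension lower bounds

Known results show why the guarantees take this form.

**Proposition 7.1 (Two-sided guarantees).** For $p=1$, a map that preserves the cost of every partition within a constant factor in both directions needs $k^{\Omega(1)}$ dimensions in the worst case.

*Proof.* Take $k+1$ points of unit weight. The partition whose only nonsingleton part is $\{x,y\}$ costs $2^{1-z}\|x-y\|^z$. So the map has constant distortion. By [BC05], there are $N$-point subsets of $\ell_1$ for which distortion $D$ in $\ell_1^m$ requires $m\ge N^{\Omega(1/D^2)}$. ∎

**Remark 7.2.** For $p=z=1$, the dimension in Theorem 6.1 is optimal up to a factor $O(\log\log k)$, unless NP has randomized algorithms running in time $2^{n^{o(1)}}$. The problem is APX-hard [CK19]. For fixed accuracy in dimension $m$, local search with $m^{O(m)}$ swaps over a net of candidate centers gives a near-optimal solution [FRS19]. If $m=o(\log k/\log\log k)$, this takes time $\exp(k^{o(1)}\log n)$.

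It remains open whether the exponent in Theorem 5.1 can be made independent of $\varepsilon$, and whether $O_\varepsilon(\log k)$ dimensions suffice in Theorem 6.1 for $p>2$.

## References

- [BBCGS19] L. Becchetti, M. Bury, V. Cohen-Addad, F. Grandoni, C. Schwiegelshohn. Oblivious dimension reduction for $k$-means: beyond subspaces and the Johnson–Lindenstrauss lemma. STOC 2019.
- [BC05] B. Brinkman, M. Charikar. On the impossibility of dimension reduction in $\ell_1$. J. ACM, 2005.
- [BG16] Y. Bartal, L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications. SoCG 2016.
- [CEMMP15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
- [CFS21] V. Cohen-Addad, A. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. J. ACM, 2021.
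- [CK19] V. Cohen-Addad, Karthik C. S. Inapproximability of clustering in $L_p$ metrics. FOCS 2019.
- [CKR04] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM J. Comput., 2004.
- [CKY06] M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. Inf. Process. Lett., 2006.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
- [CW22] M. Charikar, E. Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358.
- [Esk24] A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. Discrete Comput. Geom., 2024.
- [FRS19] Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. SIAM J. Comput., 2019.
- [GT08] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
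- [HV20] L. Huang, N. K. Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. STOC 2020.
- [IN07] P. Indyk, A. Naor. Nearest-neighbor-preserving embeddings. ACM Trans. Algorithms, 2007.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- [MMR19] K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC 2019.
- [MP03] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
- [NR26] A. Naor, K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.
- [OAI26] OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, github.com/openai/math, 2026.
- [OR02] R. Ostrovsky, Y. Rabani. Polynomial-time approximation schemes for geometric min-sum median clustering. J. ACM, 2002.
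- [SW18] C. Sohler, D. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS 2018.
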